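# A Short Proof of Consistent Inversion for Noisy Non-Abelian X-Ray Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a simple surface. Monard, Nickl and Paternain proved that a matrix field $\Phi:M\to\mathfrak{so}(n)$ is recovered from $N$ noisy values of its non-Abelian X-ray transform, at an algebraic rate in $L^2(M)$, by the posterior mean of a rescaled Gaussian prior. A short and elementary proof of this theorem is given, for the same surfaces and priors and with the same rate. The stability estimate on which it rests is proved in full, from one energy identity and an explicit integrating factor, without microlocal analysis. In the statistical part, Hölder's inequality and an exact Gaussian integral replace tests, sieves, metric entropy, small ball estimates and Gaussian isoperimetry.

## 1. Introduction

### 1.1. Non-Abelian X-ray transforms

Let $(M,g)$ be a *simple* surface: it is compact and non-trapping, has no conjugate points, and has strictly convex boundary. Write $SM$ for its unit circle bundle, $\nu$ for the outer unit normal of $\partial M$, and
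$$\mu(x,v)=-\langle v,\nu_x\rangle,\qquad \partial_\pm SM=\{(x,v)\in\partial SM:\ \pm\mu(x,v)\ge0\}.$$
For $z\in SM$ let $\gamma_z:[\tau_-(z),\tau_+(z)]\to M$ be the maximal geodesic with $(\gamma_z(0),\dot\gamma_z(0))=z$. Given a continuous field $\Phi:M\to\mathfrak{so}(n)$, $n\ge2$, and $z\in\partial_+SM$, solve
$$\dot U+\Phi(\gamma_z(t))U=0,\qquad U(\tau_+(z))=I,$$
and put $C_\Phi(z)=U(0)$. The map $C_\Phi:\partial_+SM\to SO(n)$ is the *non-Abelian X-ray transform* of $\Phi$. For the flat disc and $n=3$ it models polarimetric neutron tomography.

Paternain, Salo and Uhlmann [PSU12] proved that $C_\Phi$ determines $\Phi$. Monard, Nickl and Paternain [MNP21] made this quantitative and deduced the following result, which we first state informally.

**Theorem 1.1** ([MNP21]). *Suppose that $C_{\Phi_0}$ is observed with Gaussian noise on $N$ random geodesics, and that $\Phi_0$ is sufficiently regular. Then the posterior mean of a suitably rescaled Gaussian prior converges to $\Phi_0$ in $L^2(M)$, in probability, at a rate $N^{-\eta}$ with $\eta>0$.*

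The precise version is Theorem 3.2, and the purpose of this article is to prove it more simply. No injectivity, stability or surjectivity theorem for a ray transform is used, and no general posterior contraction theorem. The textbook facts we need are listed in Section 1.3. Sections 2 and 3.2 compare the argument with earlier ones, and Section 4 contains the proofs.

### 1.2. The observation scheme

Let $\lambda$ be the probability measure on $\partial_+SM$ proportional to the product of boundary arc length and angle. The data are $D_N=(Y_i,z_i)_{i=1}^N$, where
$$Y_i=C_\Phi(z_i)+\varepsilon_i .\tag{1.1}$$
The $z_i$ have law $\lambda$, the entries of the $n\times n$ matrices $\varepsilon_i$ have law $N(0,\sigma^2)$ with $\sigma>0$ known, and all these variables are independent. We write $P^N_\Phi$ for the law of $D_N$ and $E^N_\Phi$ for the expectation. The density of $P^N_\Phi$ with respect to $(dy\,d\lambda)^{\otimes N}$ is
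$$p_\Phi=\prod_{i=1}^N(2\pi\sigma^2)^{-n^2/2}\exp\Big(-\frac{|y_i-C_\Phi(z_i)|^2}{2\sigma^2}\Big).$$
Matrices carry the Frobenius norm, and $L^2(\partial_+SM)$ is taken with respect to $\lambda$.

### 1.3. Background and notation

*Geometry* [PSU23, Chapters 3 and 6]. A simple surface is diffeomorphic to a disc. It lies in the interior of a simple surface $M_1$, which in turn lies in a closed surface $\widehat M$. Let $\varphi_t$ be the geodesic flow of $\widehat M$ and $X$ its generator. Let $V$ generate the rotation of the fibres, and let $\kappa$ be the Gaussian curvature. With $X_\perp:=[X,V]$,
$$[V,X_\perp]=X,\qquad [X,X_\perp]=-\kappa V. \tag{1.2}$$
The fields $X,X_\perp,V$ form a frame and preserve the Liouville measure. For each of them,
$$\int_{SM}Yf=\int_{\partial SM}\nu_Y f,\tag{1.3}$$
where $\nu_Y$ is the outer normal component of the field $Y$. In particular $\nu_V=0$. Santaló's formula states that $\int_{SM}f$ is a fixed multiple of $\int_{\partial_+SM}\int_0^{\tau_+(z)}f(\varphi_tz)\,dt\,\mu(z)\,d\lambda(z)$.

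A smooth function on $SM$ is the sum of its *modes*, $u=\sum_{k\in\mathbb Z}u_k$ with $Vu_k=iku_k$. The series converges absolutely in every $C^j$ norm, and $u_0$ is the mean over the fibre. By (1.2), the operators $\eta_\pm=\frac12(X\pm iX_\perp)$ of [GK80] send mode $k$ to mode $k\pm1$. Their sum is $X$.

*Function spaces* (see, e.g., [T11, Chapter 4]). On a compact surface with boundary, $H^\alpha\subset C^\beta\subset H^{\bar\beta}$ when $\alpha-1>\beta>\bar\beta$. For $\bar\beta>1$,
$$\|f\|_{H^1}\le C\|f\|_{L^2}^{1-1/\bar\beta}\|f\|_{H^{\bar\beta}}^{1/\bar\beta}.\tag{1.4}$$
If $M$ is embedded smoothly in a torus, there is a bounded linear extension operator for $H^\alpha$.

*Gaussian measures* [GN16, Chapter 2]. A centred Gaussian variable $f$ in a separable normed space satisfies $Ee^{c\|f\|^2}<\infty$ for some $c>0$ (Fernique's theorem). In a separable Hilbert space it has an expansion $f=\sum_k\sqrt{\ell_k}\,g_ke_k$, possibly finite, with $\ell_1\ge\ell_2\ge\dots>0$, orthonormal $e_k$, and independent standard normal $g_k$. Its reproducing kernel Hilbert space (RKHS) consists of the sums $\sum a_ke_k$ of finite squared norm $\sum a_k^2/\ell_k$. The RKHS is unchanged by a continuous linear injection of the ambient space into a larger one.

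Constants $C$ may change from line to line and never depend on $N$.

## 2. Results for the deterministic inverse problem

The next two theorems are the versions of [MNP21, Corollary 2.3 and Theorem 2.2] that the statistical argument requires.

**Theorem 2.1.** *For every $R>0$ there is $C=C(M,g,n,R)$ such that*
$$\|\Phi-\Psi\|_{L^2(M)}\le C\|C_\Phi-C_\Psi\|_{H^1(\partial_+SM)}$$
*for all $\Phi,\Psi\in C^1(M,\mathfrak{so}(n))$ of norm at most $R$.*

**Theorem 2.2.** *There is $C=C(M,g)$ such that all $\Phi,\Psi\in C(M,\mathfrak{so}(n))$ satisfy*
$$\|C_\Phi-C_\Psi\|_{L^2(\partial_+SM)}\le C\|\Phi-\Psi\|_{L^2(M)}.\tag{2.1}$$
*For every real $\beta\ge1$, the map $\Phi\mapsto C_\Phi$ from $C^\beta(M,\mathfrak{so}(n))$ to $C^\beta(\partial_+SM)$ is Lipschitz on bounded sets.*

Combining them with (1.4) and the embedding $C^\beta\subset H^{\bar\beta}$ gives the following.

**Corollary 2.3.** *Let $1<\bar\beta<\beta$ and $R>0$. There is $C$ such that*
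$$\|\Phi-\Psi\|_{L^2(M)}\le C\|C_\Phi-C_\Psi\|_{L^2(\partial_+SM)}^{1-1/\bar\beta}\qquad\text{whenever }\ \|\Phi\|_{C^\beta},\|\Psi\|_{C^\beta}\le R .$$

Our proof of Theorem 2.1 keeps the central idea of [PSU12]. One conjugates the transport equation by a fibrewise (anti)holomorphic integrating factor, a device from [SU11]. This creates a connection of large curvature, and a Pestov energy identity is then applied to half of the Fourier series of the solution. The version of that identity with boundary terms and a Riccati solution comes from [MNP21]. We make three changes.

1. In [PSU12, MNP21] the curvature of the connection is prescribed. The integrating factor then comes from the surjectivity of the adjoint X-ray transform, a microlocal theorem of Pestov and Uhlmann [PU05]. The same route is taken in [PSU23] and in the recent work [EG26]. However, only the *sign* of the curvature matters. For that, it suffices to exponentiate a first integral without critical points (Lemma 4.2).

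2. We write the energy identity with $V+\frac i2$ in place of $V$, and keep the zero mode in the truncated series. This leaves a positive term which absorbs the matrix field by the Cauchy–Schwarz inequality. The induction over Fourier modes, the separate elliptic estimate for the zero mode, and the terminator constant of [MNP21] are no longer needed. Integer shifts of the modes are a familiar tool; see [PSU15].

3. We average the forward and backward solutions of the transport equation. The average is smooth up to tangential directions, so no exhaustion of $M$ is required. Such gains of regularity by symmetry are known; compare [PU05] and [PSU12, Lemma 4.2].

Tracking constants in our proof gives $\exp(C(1+R)^2)$ in Theorem 2.1, whereas [MNP21] states a constant whose exponent is linear in $R$. This dependence plays no role in the consistency theorem, where $R$ is fixed. The results of this section also hold for $\mathfrak u(n)$, since $\mathfrak u(n)\subset\mathfrak{so}(2n)$.

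Holomorphic first integrals also underlie Stefanov's recent uniqueness theorems on non-trapping surfaces [S26]. Those concern metrics and unattenuated transforms, and are not used here.

## 3. Bayesian inversion

### 3.1. Main results

We use the priors of [MNP21]. Examples, including Matérn processes, are given in Remark 3.4 there.

**Condition 3.1.** Let $\beta>0$ and $\alpha>\beta+1$. The measure $\Pi'$ is a centred Gaussian Borel probability measure on $C(M)$. It gives full mass to a separable measurable linear subspace of $C^\beta(M)$, and its RKHS $\mathcal H$ embeds continuously in $H^\alpha(M)$.

Let $\Phi'$ be the random skew-symmetric field whose entries above the diagonal are independent with law $\Pi'$. Its RKHS consists of the skew-symmetric fields with entries in $\mathcal H$, and is also denoted by $\mathcal H$. Put
$$\delta_N=N^{-\alpha/(2\alpha+2)},\qquad K_N=N^{1/(\alpha+1)}=N\delta_N^2=\delta_N^{-2/\alpha}\ge1. \tag{3.1}$$
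The prior $\Pi$ is the law of $\Phi'/\sqrt{K_N}$. The posterior distribution and its mean are
$$d\Pi(\Phi\,|\,D_N)=\frac{p_\Phi(D_N)}{m(D_N)}\,d\Pi(\Phi),\qquad \bar\Phi_N=\int\Phi\,d\Pi(\Phi\,|\,D_N),$$
where $m=\int p_\Psi\,d\Pi(\Psi)$. The mean exists as a Bochner integral, because the densities are positive and uniformly bounded and $\Pi$ has a first moment.

**Theorem 3.2.** *Assume Condition 3.1 with $\beta>1$, and let $\Phi_0\in\mathcal H$. For a real number $\bar\beta\in(1,\beta)$ set*
$$\eta_*=\frac{\alpha}{2\alpha+2}\cdot\frac{\bar\beta-1}{\bar\beta}.$$
*Then there is $C$ such that, for all $N\ge1$,*
$$E^N_{\Phi_0}\|\bar\Phi_N-\Phi_0\|^2_{L^2(M)}\le CN^{-2\eta_*}.$$
*In particular, $P^N_{\Phi_0}\big(\|\bar\Phi_N-\Phi_0\|_{L^2(M)}>N^{-\eta}\big)\to0$ for every $\eta<\eta_*$.*

### 3.2. Remarks and discussion

**Remark 3.3.** [Comparison of statements.] Theorem 3.2 and Remark 3.3 of [MNP21] give the last assertion for $\beta>2$, integer $\bar\beta$, and $\Phi_0\in C^\alpha\cap\mathcal H$. They are therefore contained in the theorem above. The extension to $\beta>1$ and real $\bar\beta$ was anticipated in [MNP21]. Contraction of the whole posterior is recovered in Remark 4.8.

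**Remark 3.4.** [Related statistical arguments.] The proof in [MNP21] follows the testing method of [GGV00, vdVvZ08], as do the monograph [N23] and recent work such as [GS26]. It combines a small ball theorem, a sieve obtained from Borell's inequality, an entropy bound, and a construction of tests. A further argument then passes from the posterior to its mean.

Tests can be avoided by summing powers of prior masses over a covering [WLP07, Z06]. Coverings can be avoided as well if the likelihood is tempered [Z06, BPY19], but tempering changes the estimator. We use neither device. Instead, the usual lower bound for the marginal density $m$, obtained by averaging over nearby parameters, is applied twice: at $\Phi_0$ and at the competing field $\Phi$ (Lemma 4.5). The complexity of the prior then enters through a determinant, of the kind used for information bounds in Gaussian process regression [SKF08].

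## 4. Proofs

### 4.1. Geometric preliminaries

The exit times $\tau_\pm$ are singular at vectors tangent to $\partial M$, but symmetric combinations of them are not.

**Lemma 4.1.** *If $A$ is smooth on $S\widehat M\times\mathbb R$, then $z\mapsto A(z,\tau_+(z))+A(z,\tau_-(z))$ is smooth on $SM$.*

*Proof.* Suppose first that $z_0$ is not tangent to $\partial M$. By strict convexity $\gamma_{z_0}$ meets the boundary transversally at both ends, so $\tau_\pm$ are smooth near $z_0$ by the implicit function theorem.

Now let $z_0$ be tangent to $\partial M$. Let $\rho$ be a defining function of $\partial M$ in $\widehat M$, positive inside $M$, and extend geodesics to $\widehat M$. By strict convexity, $t\mapsto\rho(\gamma_{z_0}(t))$ has a non-degenerate maximum, equal to $0$, at $t=0$. The Morse lemma with parameters gives a smooth change of variable $t=t(z,y)$ near $(z_0,0)$, and a smooth function $a$, such that
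$$\rho(\gamma_z(t(z,y)))=a(z)-y^2 .$$
For $z\in SM$ near $z_0$ we have $a(z)\ge0$, and the two exit times are $t(z,\pm\sqrt{a(z)})$. The function $A(z,t(z,y))+A(z,t(z,-y))$ is smooth and even in $y$. By Whitney's theorem ([W43]; see also [H85, Appendix C]), such a function is a smooth function of $(z,y^2)$. Substitute $y^2=a(z)$. ∎

Taking $A=t$ shows that $\tau_++\tau_-$ is smooth. On $\partial_+SM$ it equals $\tau_+$. It vanishes on $\{\mu=0\}$, where $d\mu\ne0$, and hence
$$\tau_+\in C^\infty(\partial_+SM),\qquad \tau_+\le C\mu\quad\text{on }\partial_+SM.\tag{4.1}$$
It also follows that the scattering relation $\mathcal S(z)=\varphi_{\tau_+(z)+\tau_-(z)}(z)$ is a smooth involution of $\partial SM$. It exchanges $\partial_+SM$ and $\partial_-SM$.

The next lemma supplies the two auxiliary functions used in the energy estimate. Put $\Delta=X^2+X_\perp^2+V^2$.

**Lemma 4.2.** (a) *There is a real $r\in C^\infty(SM)$ with $Xr+r^2+\kappa=0$.*

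(b) *There are a real $h\in C^\infty(M)$ and a function $w\in C^\infty(SM,\mathbb C)$ without positive modes such that*
$$\Delta h\ge1,\qquad Xw=iX_\perp h .$$

*Proof.* Let $\tau_1$ be the forward exit time from $M_1$. It is smooth and positive near $SM$.

(a) This is the classical construction. Let $J(z)$ be the value at $t=0$ of the solution of $\ddot y+\kappa(\gamma_z(t))y=0$ with $y(\tau_1(z))=0$ and $\dot y(\tau_1(z))=1$. Then $X^2J+\kappa J=0$. Since $M_1$ has no conjugate points, $J$ has no zero on $SM$. Take $r=XJ/J$.

(b) The exit map $z\mapsto\varphi_{\tau_1(z)}(z)$ projects along the flow onto the surface of strictly outward vectors in $\partial SM_1$. That surface is transversal to $X$, so the exit map is a submersion. Let $q(z)\in(-\frac\pi2,\frac\pi2)$ be the oriented angle between the exit vector and the outer normal of $M_1$. Then $Xq=0$, and $dq$ vanishes nowhere. By compactness, for large $t$,
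$$\Delta e^{tq}=\Big(t^2\big((X_\perp q)^2+(Vq)^2\big)+t\Delta q\Big)e^{tq}>0\quad\text{on }SM .$$
A positive multiple $\zeta$ of $e^{tq}$ therefore satisfies $X\zeta=0$ and $\Delta\zeta\ge1$. Define
$$h=\zeta_0,\qquad w=\zeta_0+2\sum_{k\ge1}\zeta_{-2k}.$$
By (1.2), $\Delta$ commutes with $V$. Thus $\Delta h=(\Delta\zeta)_0\ge1$.

The function $Xw$ has only odd modes $k\le1$. For odd $k\le-3$ we have $(Xw)_k=2(X\zeta)_k=0$. The two remaining modes are
$$(Xw)_1=\eta_+h,\qquad (Xw)_{-1}=2(X\zeta)_{-1}-\eta_-h=-\eta_-h .$$
Hence $Xw=(\eta_+-\eta_-)h=iX_\perp h$. ∎

For the flat disc, with $x\in\mathbb C$ and $v=e^{i\theta}$, one may simply take $r=0$, $h=\frac14|x|^2$ and $w=\frac14(|x|^2-x^2e^{-2i\theta})$.

### 4.2. Forward estimates: proof of Theorem 2.2

Define $U_\Phi(z,t)\in SO(n)$ by $\partial_tU_\Phi=U_\Phi\,\Phi(\gamma_z(t))$ and $U_\Phi(z,0)=I$. Uniqueness for this equation gives
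$$U_\Phi(\varphi_tz,t'-t)=U_\Phi(z,t)^{-1}U_\Phi(z,t').\tag{4.2}$$
As a function of $t$, the right side solves $\dot U+\Phi(\gamma_z(t))U=0$ and equals $I$ at $t=t'$. Thus $C_\Phi(z)=U_\Phi(z,\tau_+(z))$.

We have $\partial_t(U_\Phi U_\Psi^\top)=U_\Phi(\Phi-\Psi)U_\Psi^\top$. Orthogonal factors preserve the Frobenius norm, so
$$|C_\Phi-C_\Psi|^2(z)=|C_\Phi C_\Psi^\top-I|^2(z)\le\tau_+(z)\int_0^{\tau_+(z)}|\Phi-\Psi|^2(\gamma_z(t))\,dt .$$
Now (2.1) follows from (4.1) and Santaló's formula. The same inequality shows that $C_\Phi(z)$ is jointly continuous in $(\Phi,z)$, which gives the measurability needed for the posterior.

For $z\in\partial_+SM$ and $t\in[0,1]$ put $A_t(z)=\tau_+(z)\,\Phi(\gamma_z(t\tau_+(z)))$. By (4.1), $\|A_t\|_{C^\beta}\le C\|\Phi\|_{C^\beta}$ uniformly in $t$. Picard iteration gives, at each $z$,
$$C_\Phi=I+\sum_{j\ge1}\int_{0<t_1<\dots<t_j<1}A_{t_1}\cdots A_{t_j}\,dt_1\cdots dt_j .$$
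Multiplication is bounded on $C^\beta$. The $j$-th term is therefore the value at $(\Phi,\dots,\Phi)$ of a $j$-linear map between $C^\beta$ spaces, of norm at most $C^j/j!$. The sum is consequently Lipschitz on bounded sets. ∎

### 4.3. Stability estimate: proof of Theorem 2.1

#### 4.3.1. The energy identity

In this subsection $(\cdot,\cdot)$ and $(\cdot,\cdot)_\partial$ denote the *real parts* of the $L^2$ inner products on $SM$ and $\partial SM$, and $\|\cdot\|$ is the norm of $L^2(SM)$. Take $r,h,w$ from Lemma 4.2. For $\Theta\in C^\infty(M,\mathfrak{so}(d))$ and $s>0$, define
$$G=X-is(X_\perp h)+\Theta,\qquad G_\perp=X_\perp+is(Xh),\qquad W=V+\tfrac i2 .$$
The zeroth order terms are skew-Hermitian, so these operators obey the same integration by parts formulas as $X$, $X_\perp$ and $V$. From (1.2) we get $VX_\perp h=Xh$ and $VXh=-X_\perp h$, and then
$$[G,W]=G_\perp,\qquad [W,G_\perp]=G-\Theta,\qquad [G,G_\perp]=-\kappa W+is(\Delta h)-F,\tag{4.3}$$
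where $F=(X_\perp\Theta)-\frac i2\kappa$. The matrix function $F$ does not depend on $s$, and has only the modes $-1,0,1$.

**Lemma 4.3.** *For every $\psi\in C^\infty(SM,\mathbb C^d)$,*
$$\begin{aligned}\|(G-r)W\psi\|^2+\|G\psi\|^2-\|WG\psi\|^2&+s\,(W\psi,i(\Delta h)\psi)\\&=(G\psi,\Theta\psi)+(W\psi,F\psi)+B(\psi),\end{aligned}\tag{4.4}$$
*where $B(\psi)=\big(W\psi,(\nu_XG_\perp-\nu_{X_\perp}G-\nu_XrW)\psi\big)_\partial$.*

*Proof.* The first relation in (4.3) gives
$$\|GW\psi\|^2-\|WG\psi\|^2=(GW\psi,G_\perp\psi)+(WG\psi,G_\perp\psi).$$
Integrating by parts and using the second relation,
$$\begin{aligned}
(GW\psi,G_\perp\psi)&=-(W\psi,GG_\perp\psi)+(W\psi,\nu_XG_\perp\psi)_\partial,\\
(WG\psi,G_\perp\psi)&=-(G\psi,G_\perp W\psi)-(G\psi,(G-\Theta)\psi)\\
&=(W\psi,G_\perp G\psi)-(W\psi,\nu_{X_\perp}G\psi)_\partial-\|G\psi\|^2+(G\psi,\Theta\psi).
\end{aligned}$$
By the third relation, the two second order terms add up to
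$$-(W\psi,[G,G_\perp]\psi)=(W\psi,\kappa W\psi)-s(W\psi,i(\Delta h)\psi)+(W\psi,F\psi).$$
Finally let $\chi=W\psi$. Since $2(G\chi,r\chi)=\int_{SM}rX|\chi|^2$, formula (1.3) and Lemma 4.2(a) give
$$\|(G-r)\chi\|^2=\|G\chi\|^2-(\chi,\kappa\chi)-(\chi,\nu_Xr\chi)_\partial .$$
Combining these identities proves (4.4). ∎

#### 4.3.2. The linear estimate

**Theorem 4.4.** *Let $\Theta\in C^\infty(M,\mathfrak{so}(d))$ with $\|\Theta\|_{C^1}\le R$. Suppose that $u\in C^\infty(SM,\mathbb R^d)$ and $f\in C^\infty(M,\mathbb R^d)$ satisfy $(X+\Theta)u=-f$. Then*
$$\|f\|_{L^2(M)}\le C(M,g,d,R)\,\|u\|_{H^1(\partial SM)} .$$

*Proof.* Fix $s=1+2\|\Theta\|_\infty^2+6\|F\|_\infty$, which is bounded in terms of $M,g,d,R$. We apply Lemma 4.3 to
$$\psi=\sum_{k\ge0}(e^{sw}u)_k,$$
and write $\mathcal E=\sum_{k\ge0}(k+\frac12)\|\psi_k\|^2$, so that $\|\psi\|^2\le2\mathcal E$.

*Step 1: the left side of (4.4).* Like $w$, the functions $e^{\pm sw}$ have no positive modes. Since $Xw=iX_\perp h$, we have $G(e^{sw}u)=-e^{sw}f$, and therefore
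$$G\psi=-e^{sw}f-G(e^{sw}u-\psi).$$
The operator $G$ shifts modes by at most one. The left side of this equation thus has only modes $\ge-1$, and the right side only modes $\le0$. On the modes $-1$ and $0$, the operator $W$ is multiplication by $-\frac i2$ and $\frac i2$ respectively. Hence
$$\|WG\psi\|=\tfrac12\|G\psi\| .\tag{4.5}$$
Since $\Delta h\ge1$ is a function on $M$, we also have
$$(W\psi,i(\Delta h)\psi)=\sum_{k\ge0}(k+\tfrac12)(\psi_k,(\Delta h)\psi_k)\ge\mathcal E .$$
So the left side of (4.4) is at least $\|(G-r)W\psi\|^2+\frac34\|G\psi\|^2+s\mathcal E$.

*Step 2: the right side of (4.4).* First,
$$(G\psi,\Theta\psi)\le\tfrac14\|G\psi\|^2+2\|\Theta\|_\infty^2\,\mathcal E .$$
Next, $k+\frac12\le3(l+\frac12)$ whenever $k,l\ge0$ and $|k-l|\le1$. By the Cauchy–Schwarz inequality,
$$(W\psi,F\psi)\le\|F\|_\infty\sum_{|k-l|\le1}(k+\tfrac12)\|\psi_k\|\,\|\psi_l\|\le3\sqrt3\,\|F\|_\infty\,\mathcal E .$$
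The only vector fields occurring in $B$ are $V$ and $\nu_XX_\perp-\nu_{X_\perp}X$, and both are tangent to $\partial SM$. Parametrise the torus $\partial SM$ by arc length and the angle with $\nu$. Discarding negative modes is then a Fourier projection on the torus, and does not increase the $H^1$ norm. Hence
$$|B(\psi)|\le C\|\psi\|^2_{H^1(\partial SM)}\le C\|u\|^2_{H^1(\partial SM)} .$$
By the choice of $s$, Steps 1 and 2 give
$$\|(G-r)W\psi\|^2+\tfrac12\|G\psi\|^2+\tfrac12\|\psi\|^2\le C\|u\|^2_{H^1(\partial SM)}.\tag{4.6}$$

*Step 3: recovery of $f$.* The function $u-e^{-sw}\psi=e^{-sw}(e^{sw}u-\psi)$ has only negative modes. So $u$ and $e^{-sw}\psi$ have the same modes $0$ and $1$. As $u$ is real, $\eta_+u_{-1}=\overline{\eta_-u_1}$. The zero mode of the transport equation therefore reads
$$-f=\operatorname{Re}\,(2\eta_-u_1+\Theta u_0)=\operatorname{Re}\big((X-iX_\perp+\Theta)(e^{-sw}\psi)\big)_0 .$$
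Up to terms bounded pointwise by $C|\psi|$, the function averaged on the right is
$$e^{-sw}(G\psi-iG_\perp\psi)=e^{-sw}\big(G\psi+iWG\psi-i(G-r)W\psi-irW\psi\big).$$
The first three terms are controlled in $L^2$ by (4.5) and (4.6). For the fourth, write $W=V+\frac i2$ and integrate by parts on the fibre:
$$(e^{-sw}rV\psi)_0=-\big(V(e^{-sw}r)\,\psi\big)_0 .$$
The mean of the fourth term thus has norm at most $C\|\psi\|$, and (4.6) completes the proof. ∎

#### 4.3.3. Proof of Theorem 2.1

By Theorem 2.2 with $\beta=1$ and approximation in $C^1$, we may assume that $\Phi$ and $\Psi$ are smooth. Extend them smoothly to $\widehat M$. Put $U^\pm_\Phi(z)=U_\Phi(z,\tau_\pm(z))$, likewise for $\Psi$, and
$$u=\tfrac12\Big(U^+_\Phi(U^+_\Psi)^\top+U^-_\Phi(U^-_\Psi)^\top\Big)-I .$$
This is a symmetrised form of the pseudo-linearisation used in [PSU12, MNP21]. By Lemma 4.1, $u$ is smooth on $SM$.

By (4.2), $(X+\Phi)U^\pm_\Phi=0$ and $(X+\Psi)U^\pm_\Psi=0$ in the interior. It follows that
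$$Xu+\Theta u=-(\Phi-\Psi),\qquad\text{where }\ \Theta u:=\Phi u-u\Psi .$$
The field $\Theta$ is skew-symmetric on $\mathbb R^{n\times n}$, and $\|\Theta\|_{C^1}\le CR$.

For $z\in\partial_+SM$ we have $U_\Phi^+(z)=C_\Phi(z)$ and $U^-_\Phi(z)=U^+_\Phi(\mathcal Sz)=I$. Moreover $U^-_\Phi(\mathcal Sz)=C_\Phi(z)^\top$ by (4.2). So on $\partial_+SM$,
$$2u=(C_\Phi-C_\Psi)C_\Psi^\top,\qquad 2u\circ\mathcal S=(C_\Phi-C_\Psi)^\top C_\Psi .$$
The map $\mathcal S$ is a diffeomorphism onto $\partial_-SM$, and Theorem 2.2 bounds $\|C_\Psi\|_{C^1}$ in terms of $R$. Hence
$$\|u\|_{H^1(\partial SM)}\le C\|C_\Phi-C_\Psi\|_{H^1(\partial_+SM)} .$$
Now apply Theorem 4.4 with $d=n^2$ and $f=\Phi-\Psi$. ∎

### 4.4. Consistency of the posterior mean: proof of Theorem 3.2

We study the averaged posterior $Q=E^N_{\Phi_0}\Pi(\,\cdot\,|\,D_N)$. By Tonelli's theorem,
$$\frac{dQ}{d\Pi}(\Phi)=\int\frac{p_{\Phi_0}\,p_\Phi}{m}.$$
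Here and below, integrals without a displayed measure are over the sample space. Write $d(\Phi)=\|C_\Phi-C_{\Phi_0}\|_{L^2(\partial_+SM)}$.

#### 4.4.1. A pointwise bound for the averaged posterior

Completing the square gives, for every real $t$,
$$\int p_\Phi^{\,t}\,p_\Psi^{1-t}=\Big(\int_{\partial_+SM}\exp\Big(\frac{t(t-1)}{2\sigma^2}|C_\Phi-C_\Psi|^2\Big)d\lambda\Big)^N .$$
We have $|C_\Phi-C_\Psi|^2\le4n$. On $[0,4n]$, convexity gives $e^{-x/(8\sigma^2)}\le1-c_1x$ and $e^{3x/\sigma^2}\le1+Cx$, with $c_1>0$. Take $t=\frac12$ and $t=3$, and use (2.1) in the second case. For some $c_2>0$ we obtain
$$\int\sqrt{p_{\Phi_0}p_\Phi}\le e^{-c_1Nd(\Phi)^2},\qquad \int\frac{p_\Phi^3}{p_\Psi^2}\le e^{c_2N\|\Phi-\Psi\|_{L^2}^2}.\tag{4.7}$$
Define
$$Z(\Phi)=\int e^{-c_2N\|\Phi-\Psi\|_{L^2}^2/2}\,d\Pi(\Psi)>0 .$$

**Lemma 4.5.** *For every $\Phi\in C(M,\mathfrak{so}(n))$,*
$$\frac{dQ}{d\Pi}(\Phi)\le\frac{e^{-c_1Nd(\Phi)^2/2}}{\sqrt{Z(\Phi_0)\,Z(\Phi)}} .$$

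*Proof.* Fix $\Phi$, and let $k(\Psi)$ be the integrand defining $Z(\Phi)$. Hölder's inequality for the product $k=(k^3p_\Psi^{-2})^{1/3}\,p_\Psi^{2/3}$ gives, at each sample point,
$$Z(\Phi)^3\le m^2\int k(\Psi)^3\,p_\Psi^{-2}\,d\Pi(\Psi).$$
Multiply by $p_\Phi^3/m^2$ and integrate over the sample space. By (4.7), $\int p_\Phi^3p_\Psi^{-2}\le k(\Psi)^{-2}$, so the right side becomes at most $Z(\Phi)$. Therefore
$$\int\frac{p_\Phi^3}{m^2}\le Z(\Phi)^{-2}.$$
This holds in particular for $\Phi_0$. A second application of Hölder's inequality, with exponents $2,4,4$, gives
$$\int\frac{p_{\Phi_0}p_\Phi}{m}\le\Big(\int\sqrt{p_{\Phi_0}p_\Phi}\Big)^{1/2}\Big(\int\frac{p_{\Phi_0}^3}{m^2}\Big)^{1/4}\Big(\int\frac{p_\Phi^3}{m^2}\Big)^{1/4}.$$
The first bound in (4.7) finishes the proof. ∎

#### 4.4.2. The Gaussian integral

**Lemma 4.6.** *There is $C$ such that, for all $N$,*
$$\int Z^{-1}\,d\Pi\le e^{CK_N},\qquad Z(\Phi_0)^{-1}\le e^{(C+\|\Phi_0\|^2_{\mathcal H})K_N/2}.$$

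*Proof.* Expand $\Phi'=\sum_k\sqrt{\ell_k}\,g_ke_k$ in $L^2(M,\mathfrak{so}(n))$. We first check that $\ell_k\le Ck^{-\alpha}$. Extension to a torus, followed by truncation of the Fourier series, gives a linear map $P$ of rank less than $k$ with
$$\|f-Pf\|_{L^2}^2\le Ck^{-\alpha}\|f\|^2_{H^\alpha}.$$
Some $f\neq0$ in the span of $e_1,\dots,e_k$ has $Pf=0$. Since $\mathcal H$ embeds in $H^\alpha$, this $f$ satisfies $\ell_k\|f\|_{\mathcal H}^2\le\|f\|_{L^2}^2\le Ck^{-\alpha}\|f\|^2_{\mathcal H}$, as required.

Put $b_k=c_2N\ell_k/K_N=c_2\delta_N^{-2}\ell_k$ and $\Lambda=\prod_k(1+b_k)$. Since $\alpha>1$, a change of variable and (3.1) give
$$\log\Lambda\le\int_0^\infty\log\big(1+C\delta_N^{-2}x^{-\alpha}\big)\,dx=C'\delta_N^{-2/\alpha}=C'K_N .$$
For a standard normal variable $g$, real $a$ and $t,\ell>0$,
$$Ee^{-t(a-\sqrt\ell g)^2/2}=(1+t\ell)^{-1/2}\exp\Big(-\frac{ta^2}{2(1+t\ell)}\Big).$$
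Apply this in each coordinate, with $t=c_2N$ and $\ell=\ell_k/K_N$, and pass to the limit by bounded convergence. For $\Phi=\sum a_ke_k$ the result is
$$Z(\Phi)^{-1}=\Lambda^{1/2}\exp\Big(\frac12\sum_k\frac{b_k}{1+b_k}\cdot\frac{K_Na_k^2}{\ell_k}\Big).$$
For $\Phi=\Phi_0$ the sum is at most $K_N\|\Phi_0\|_{\mathcal H}^2$, which proves the second bound.

Under $\Pi$, the variables $K_Na_k^2/\ell_k$ are the independent squares $g_k^2$, and $E\exp\big(\frac{b}{2(1+b)}g^2\big)=(1+b)^{1/2}$. Monotone convergence gives $\int Z^{-1}d\Pi=\Lambda$, which proves the first bound. ∎

#### 4.4.3. An exponential moment bound

A single inequality now controls both the prediction error and the regularity of a posterior draw. Set
$$\xi(\Phi)=\Big(\delta_N^{-2}\,d(\Phi)^2+\|\Phi\|_{C^\beta}^2\Big)^{1/2}.$$

**Theorem 4.7.** *Assume Condition 3.1 and let $\Phi_0\in\mathcal H$. There are $c,A>0$ such that, for all $N$,*
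$$\int e^{cK_N\xi^2}\,dQ\le e^{AK_N}.$$

*Proof.* By Fernique's theorem we can choose $0<c\le c_1/2$ with $E\exp(2c\|\Phi'\|_{C^\beta}^2)<\infty$. Note that $K_N\xi^2=Nd(\Phi)^2+K_N\|\Phi\|_{C^\beta}^2$, and that under $\Pi$ the field $\sqrt{K_N}\,\Phi$ has the law of $\Phi'$. Lemma 4.5 and the Cauchy–Schwarz inequality give
$$\begin{aligned}\int e^{cK_N\xi^2}dQ&\le Z(\Phi_0)^{-1/2}\int Z(\Phi)^{-1/2}\,e^{cK_N\|\Phi\|^2_{C^\beta}}\,d\Pi(\Phi)\\&\le Z(\Phi_0)^{-1/2}\Big(\int Z^{-1}d\Pi\Big)^{1/2}\Big(Ee^{2c\|\Phi'\|_{C^\beta}^2}\Big)^{1/2}.\end{aligned}$$
The claim follows from Lemma 4.6 and $K_N\ge1$. ∎

#### 4.4.4. Completion of the proof of Theorem 3.2

We have $\Phi_0\in\mathcal H\subset H^\alpha\subset C^\beta$. Fix $R\ge\|\Phi_0\|_{C^\beta}$ with $cR^2/2\ge A+1$.

On $\{\xi\le R\}$ we have $\|\Phi\|_{C^\beta}\le R$ and $d(\Phi)\le R\delta_N$. Corollary 2.3 then gives
$$\|\Phi-\Phi_0\|_{L^2}^2\le C\delta_N^{2(1-1/\bar\beta)}=CN^{-2\eta_*}.$$
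On $\{\xi>R\}$ we use the crude bound
$$\|\Phi-\Phi_0\|^2_{L^2}\le C(1+\xi^2)\le Ce^{cK_N\xi^2/2}\le Ce^{-(A+1)K_N}e^{cK_N\xi^2}.$$
By Jensen's inequality and Theorem 4.7,
$$E^N_{\Phi_0}\|\bar\Phi_N-\Phi_0\|_{L^2}^2\le\int\|\Phi-\Phi_0\|_{L^2}^2\,dQ(\Phi)\le CN^{-2\eta_*}+Ce^{-K_N}.$$
Since $K_N=N^{1/(\alpha+1)}$, the last term is $O(N^{-2\eta_*})$. The statement in probability follows from Markov's inequality. ∎

**Remark 4.8.** [Contraction of the posterior.] Theorem 4.7 gives $Q(\xi>R)\le e^{(A-cR^2)K_N}$. Given any $L>0$, Markov's inequality therefore shows that for $R$ large enough
$$P^N_{\Phi_0}\Big(\Pi(\xi>R\,|\,D_N)\ge e^{-LN\delta_N^2}\Big)\le e^{-N\delta_N^2}.$$
Together with the bounds just obtained on $\{\xi\le R\}$, this recovers both assertions of the final contraction theorem in [MNP21, Section 5.4].
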